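# Localized timing impulses on stable wave trains of long-range neural networks, and the fractional Korteweg–de Vries equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study wave trains in infinite chains of neurons whose coupling decays like $|n-m|^{-1-\alpha}$, $0<\alpha<2$. For every diffusively stable wave train with Diophantine wave number, we find the equation that governs small, slow, smooth modulations, and we prove its validity on the natural time scale. For $\alpha>1$ it is the viscous Burgers equation, and for $\alpha=1$ the Benjamin–Ono–Burgers equation. For $\alpha<1$ it is the conservative fractional Korteweg–de Vries equation, although the network is dissipative. We verify the hypotheses for weakly coupled Hindmarsh–Rose neurons near two Hopf points. For $1/3<\alpha<1$ these networks carry localized impulses in their interspike intervals, which keep their shape to leading order on that time scale.

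## 1. Introduction

Whether neural tissue can carry a localized signal without deforming it depends on how its cells are coupled. Mvogo, Tambue, Ben-Bolie and Kofané [1] raised this question for a chain of Hindmarsh–Rose (HR) neurons [2] with power-law coupling. They formally derived a complex fractional Ginzburg–Landau equation, computed pulse-like solutions over short times, and proposed that long-range coupling provides a means of transporting information by nonlinear waves. Formal derivations of such equations, and of fractional phase diffusion near the synchronous oscillation, are also given in [3, 4].

For local coupling the fate of a slow signal written on a wave train is known. Following Howard and Kopell [5], Doelman, Sandstede, Scheel and Schneider [6] proved that modulations of stable reaction–diffusion wave trains obey the viscous Burgers equation, which smooths the signal out. A Korteweg–de Vries (KdV) regime has been justified for the Ginzburg–Landau equation near the Eckhaus boundary, where phase diffusion is tuned to be small [7]. For lattices, modulation equations have been validated at the spectral level [8]. Fractional KdV equations are known as long-wave limits of Hamiltonian lattices with power-law forces [9, 10]. We know of no earlier approximation theorem for wave trains of a dissipative lattice with power-law coupling.

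We prove such a theorem here (Theorem 3), for diffusively stable wave trains with Diophantine wave number. It applies to the natural initial data obtained by slowly displacing the phase. It shows that for $\alpha<1$ the modulation equation is conservative and reversible, with no tuning to a stability boundary. We then construct such wave trains in weakly coupled HR networks near two Hopf points (Theorem 10), and obtain localized timing impulses on them for $1/3<\alpha<1$ (Corollary 11). This gives a precise form to the proposal of [1].

The mechanism is the following. The symbol of the coupling has a cusp $|q|^\alpha$ at $q=0$, but is smooth at the nonzero harmonics of the wave. Only the mean voltage feels the cusp; this is the component called $C^{(1)}$ in [1]. A phase shift does not change the mean, so there is no fractional phase diffusion. A change of wave number does change it. The resulting long-range current shifts the firing rate and produces a *dispersive* term of order $1+\alpha$, which dominates diffusion when $\alpha<1$.

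For $\alpha<1$ the phase displacement is large, so the solution is not close to any single wave train. There is also no conserved energy, and exponential weights cannot be used. The main step of the proof is a uniform bound for the flow linearized about a modulated wave (Proposition 7).

Section 2 presents the model and the hypotheses. Section 3 derives the equation of motion and states the main theorem, which is proved in Sections 4 and 5. Section 6 treats the HR network, and Section 7 concludes.

## 2. The long-range coupled model

The network of [1], taken on $n\in\mathbb Z$, is
$$
\begin{cases}
\dot u_n=v_n-u_n^3+3u_n^2-w_n+I+K\sum_{m\ne0}|m|^{-1-\alpha}(u_n-u_{n+m}),\\
\dot v_n=1-5u_n^2-v_n,\\
\dot w_n=0.008\,[s(u_n+1.6)-w_n].
\end{cases}\tag{1}
$$
In [1], $s=4$ and $K>0$. Ordinary gap junctions correspond to $K<0$. We consider more generally
$$
\dot U_n=F(U_n)+D\sum_{m\ne0}\frac{U_{n+m}-U_n}{|m|^{1+\alpha}}=:\mathcal F(U)_n,\qquad 0<\alpha<2,\tag{2}
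$$
where $F$ is a smooth vector field on a Euclidean space and $D$ is any real matrix. This is an ordinary differential equation in $\ell^\infty$. For (1), $D=-K\mathbf e\mathbf e^T$ with $\mathbf e=(1,0,0)^T$. We also apply $\mathcal F$ to functions of a real variable $x$ in place of $n$.

The sum in (2) has the symbol $-\sigma$, where
$$
\sigma(q)=\sum_{m\ne0}\frac{1-\cos mq}{|m|^{1+\alpha}} .
$$
Put $c_\alpha=\pi/[\Gamma(1+\alpha)\sin(\pi\alpha/2)]$. Then $\sigma(q)-c_\alpha|q|^\alpha$ is even and analytic for $|q|<2\pi$. For $\alpha\neq1$ this is the expansion of the polylogarithm [11, (25.12.12)], and for $\alpha=1$ we have $\sigma=\pi|q|-q^2/2$. In particular $|\sigma^{(l)}(q)|\le C_l\operatorname{dist}(q,2\pi\mathbb Z)^{-l}$.

For functions on $\mathbb T=\mathbb R/2\pi\mathbb Z$ we write $\langle f\rangle$ for the mean, $\langle f,g\rangle=\langle\bar f\cdot g\rangle$, and $\hat f_j$ for the Fourier coefficients. Let $\Sigma_qe^{ij\theta}=\sigma(jk+q)e^{ij\theta}$. A *wave train* is a solution $U_n=P(kn-\omega t)$ with $\omega>0$ and $P$ nonconstant and $2\pi$-periodic. It satisfies $\omega P'+F(P)=D\Sigma_0P$, so $P$ is smooth. Perturbations $e^{iqn}v(kn-\omega t,t)$ obey $v_t=L_qv$, where
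$$
L_q=\omega\partial_\theta+F'(P)-D\Sigma_q,\qquad L_qe^{ij\theta}=e^{ij\theta}(L_{q+jk}+ij\omega).\tag{3}
$$
These operators have compact resolvent on $L^2(\mathbb T)$, the difference $L_q-L_0$ is norm continuous in $q$, and $L_0P'=0$. By (3) it suffices to know the spectrum in the half strip
$$\mathbb S=\{\operatorname{Re}\lambda\ge0,\ |\operatorname{Im}\lambda|\le\omega/2\}.$$
We assume the following.

**(H1)** The wave number is Diophantine: $\operatorname{dist}(jk,2\pi\mathbb Z)\ge c_0|j|^{-\tau}$ for some $c_0,\tau>0$ and all $j\ne0$.

**(H2)** Zero is an algebraically simple eigenvalue of $L_0$, and $L_q-\lambda$ is invertible for all other $(q,\lambda)\in\mathbb T\times\mathbb S$.

Almost every $k$ satisfies (H1). By (H2), for $|q|\le q_0$ with $q_0$ small there is a simple eigenvalue $\lambda(q)$ with $\lambda(0)=0$ and $|\lambda(q)|<\omega/4$. Its eigenfunction $p_q$ and adjoint eigenfunction $p_q^*$ are continuous in $q$ with values in $H^1(\mathbb T)$. We normalize them by $\langle p_q^*,p_q\rangle=1$ and $p_0=P'$. We put $P^*=p_0^*$ and $\pi_q=\langle p_q^*,\cdot\rangle p_q$.

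## 3. Equation of motion

Set $\mu=\min(\alpha,1)$ and fix an integer $N$ with $\mu(N+1)\ge6$. Write $\partial=\partial_x$, $\Lambda=|\partial|^\alpha$ and $H^\infty=\bigcap_lH^l(\mathbb R)$.

For $j\neq0$ let $t_{j,l}=(-i)^l\sigma^{(l)}(jk)/l!$. Define $t_{0,l}$ in the same way from $\sigma-c_\alpha|q|^\alpha$. For all real $q$,
$$
\sigma(jk+q)=\delta_{j0}\,c_\alpha|q|^\alpha+\sum_{l=0}^Nt_{j,l}(iq)^l+(iq)^{N+1}m_j(q),\qquad |m_j(q)|\le C(1+|j|)^{\tau(N+1)}.\tag{4}
$$
For $j\ne0$, use Taylor's formula when $|q|\le\frac12\operatorname{dist}(jk,2\pi\mathbb Z)$, bound each term separately otherwise, and apply (H1). For $j=0$, split at $|q|=1$. The multipliers $T_le^{ij\theta}=t_{j,l}e^{ij\theta}$ preserve smooth real functions, and $T_0=\Sigma_0$.

We look for solutions with phase $\theta=kx+\phi(x,t)$ and expand in $\kappa=\phi_x\in H^\infty$. A *monomial* is an expression built from $\kappa$ by taking products and applying $\partial$ and $\Lambda$. Its *weight* is the number of occurrences of $\kappa$, $\partial$ and $\Lambda$. For example, $\kappa\Lambda(\kappa\kappa_x)$ has weight 5. We seek
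$$
U=W[\kappa](\theta,x),\qquad \phi_t=-\omega+\Omega[\kappa],\qquad W=P+\sum_{r=1}^NW^{(r)},\qquad \Omega=\sum_{r=1}^N\Omega^{(r)}.
$$
Here $W^{(r)}$ and $\Omega^{(r)}$ are linear combinations of monomials of weight $r$. The coefficients of $W^{(r)}$ are smooth real vector functions of $\theta$, and those of $\Omega^{(r)}$ are real numbers. A subscript $\kappa$ or $\phi$ denotes a derivative with respect to that function. Let $F_N$ be the Taylor polynomial of degree $N$ of $F$ at $P(\theta)$. The truncated defect of the ansatz is
$$
\mathcal E(W)=W_\kappa\,\partial\Omega+(\Omega-\omega)\partial_\theta W-F_N(W)+D\Big(c_\alpha\Lambda\langle W\rangle+\sum_{l=0}^NT_l(\partial+\kappa\partial_\theta)^lW\Big).\tag{5}
$$

**Lemma 1.** *Under (H1) and (H2), $W$ and $\Omega$ can be chosen so that $\mathcal E(W)$ contains only monomials of weight greater than $N$. Moreover*
$$
W^{(1)}=\kappa P_1,\qquad\Omega^{(1)}=-c\kappa,\qquad\Omega^{(2)}=d\kappa_x-\beta\Lambda\kappa-\tfrac\nu2\kappa^2,
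$$
*where $L_0P_1=DT_1P'-cP'$, $\langle P^*,P_1\rangle=0$, and*
$$
\begin{aligned}
c&=\langle P^*,DT_1P'\rangle,\qquad d=-\langle P^*,DT_1P_1+DT_2P'\rangle,\qquad \beta=c_\alpha\langle P^*\rangle\cdot D\langle P_1\rangle,\\
\nu&=\big\langle P^*,\,2DT_1P_1'+2DT_2P''-2cP_1'-F''(P)[P_1,P_1]\big\rangle .
\end{aligned}\tag{6}
$$

*Proof.* The terms of weight zero cancel because $P$ is a wave train. If monomials $M$ and $M'$ have weights $r$ and $r'$, then $M_\kappa\partial M'$ has weight $r+r'$. Hence the terms of weight $r\geq1$ in (5) are
$$\Omega^{(r)}P'-L_0W^{(r)}+f^{(r)},$$
where $f^{(r)}$ is determined by lower weights. Take $\Omega^{(r)}=-\langle P^*,f^{(r)}\rangle$ and solve for each coefficient of $W^{(r)}$ in $\ker\pi_0$. This is possible by (H2), and the solutions are smooth. Finally $f^{(1)}=\kappa DT_1P'$ and
$$
\begin{aligned}
f^{(2)}={}&-c\kappa_xP_1-c\kappa^2P_1'-\tfrac12\kappa^2F''(P)[P_1,P_1]+c_\alpha(\Lambda\kappa) D\langle P_1\rangle\\
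&+DT_1(\kappa_xP_1+\kappa^2P_1')+DT_2(\kappa_xP'+\kappa^2P''),
\end{aligned}
$$
which gives (6). ∎

In the formula for $\beta$, the factor $\langle P_1\rangle$ is the response of the mean state to the wave number. The factor $-\langle P^*\rangle$ is the response of the frequency to a constant input.

**Lemma 2.** *Under (H1) and (H2), as $q\to0$,*
$$
\operatorname{Im}\lambda(q)=-cq-\beta q|q|^\alpha+O(|q|^{1+2\mu}),\qquad \operatorname{Re}\lambda(q)=-dq^2+O(|q|^{2+\mu}).
$$

*Proof.* At $\kappa=0$ the operators $W_\kappa\partial$ and $\Omega_\kappa\partial$ are Fourier multipliers in $x$. Denote their symbols by $p_q^N-P'$ and $\lambda^N(q)$. Apply the part of (5) that is linear in $\kappa$ to $\kappa=iqe^{iqx}$. Using (4), $L_0P'=0$ and $\langle P'\rangle=0$, we get $(\lambda^N(q)-L_q)p_q^N=O(|q|^{\mu(N+1)})$. Pairing with $p_q^*$ gives $\lambda(q)=\lambda^N(q)+O(|q|^3)$.

The terms of $\lambda^N$ beyond $-icq-i\beta q|q|^\alpha-dq^2$ are real multiples of $(iq)^{j+1}|q|^{m\alpha}$ with $j+m\ge2$. They are $O(|q|^{1+2\mu})$. They are imaginary for even $j$, and $O(|q|^{2+\mu})$ for odd $j$. ∎

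Our last hypothesis is

**(H3)** $d>0$.

We call a wave train satisfying (H2) and (H3) *diffusively stable*, as is usual for local coupling [6]. With the slow variables
$$
X=\varepsilon(x-ct),\qquad T=\varepsilon^{1+\mu}t,\qquad\kappa\approx\varepsilon^\mu A(X,T),
$$
Lemma 1 leads to
$$
A_T+\nu AA_X+\beta_0|\partial_X|^\alpha A_X=d_0A_{XX}.\tag{7}
$$
The coefficients, and the exponent $\eta$ of the relative error, are as follows.

| Range | $\beta_0$ | $d_0$ | $\eta$ | Equation (7) |
|---|---|---|---|---|
| $0<\alpha<1$ | $\beta$ | $0$ | $\min(\alpha,1-\alpha)$ | fractional KdV |
| $\alpha=1$ | $\beta$ | $d$ | $1$ | Benjamin–Ono–Burgers |
| $1<\alpha<2$ | $0$ | $d$ | $\alpha-1$ | Burgers |

**Theorem 3.** *Assume (H1)–(H3). Let $A\in C([0,T_0];H^\infty)$ be a real solution of (7), and let $\Phi_0'=A(\cdot,0)$. There are $\varepsilon_0,C>0$ and, for each $0<\varepsilon<\varepsilon_0$, a phase $\Theta(x,t)$ such that the following holds for $0\le t\le T_\varepsilon:=T_0\varepsilon^{-1-\mu}$.*

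*(i) For all $x$,*
$$
|\Theta_x-k-\varepsilon^\mu A(X,T)|+|\Theta_t+\omega+c\,\varepsilon^\mu A(X,T)|\le C\varepsilon^{\mu+\eta}.
$$

*(ii) Every solution of (2) with*
$$
\big\|U_n(0)-P\big(kn+\varepsilon^{\mu-1}\Phi_0(\varepsilon n)\big)\big\|_{\ell^2}\le\varepsilon^3
$$
*exists up to time $T_\varepsilon$ and satisfies, at every $x=n\in\mathbb Z$,*
$$
\big|U_n(t)-P(\Theta)-\varepsilon^\mu A(X,T)P_1(\Theta)\big|\le C\varepsilon^\mu\Big(\varepsilon^\eta+\frac1{1+t}\Big).
$$

Neither $A$ nor $T_0$ is required to be small. Hypotheses (H1)–(H3) are in force throughout Sections 4 and 5.

## 4. Linear stability of modulated wave trains

We write $\|\cdot\|$ for the norm of $\ell^2$ or $L^2$, as appropriate. Restriction to $\mathbb Z$ is bounded from $H^1(\mathbb R)$ to $\ell^2$.

### 4.1. The unmodulated wave train

Let $\theta_n(t)=kn-\omega t+\vartheta$. Let $S_\vartheta(t)$ be the propagator on $\ell^2$, from time $0$ to time $t$, of (2) linearized about $P(\theta_n(t))$. We first show that every perturbation relaxes to a long-wave phase shift.

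**Lemma 4.** *There is $C_0$ such that $\|S_\vartheta(t)\|\le C_0$ for all $\vartheta$ and $t\ge0$. For each $h\in(0,1]$ there is $t_*>0$ such that, for all $\vartheta$ and all real $V^0\in\ell^2$,*
$$
(S_\vartheta(t_*)V^0)_n=\psi(n)P'(\theta_n(t_*))+R_n,
$$
*where $\psi\in L^2(\mathbb R)$ is real, $\operatorname{supp}\hat\psi\subset[-h,h]$, $\|\psi\|\le C_0\|V^0\|$ and $\|R\|\le h\|V^0\|$.*

*Proof.* For $f=f_n(t)$ define
$$
\hat f(q,\lambda)=\sum_n\int e^{-iqn-\lambda t}f_n(t)\,dt,\qquad \tilde f(q,\lambda)(\theta)=\sum_je^{ij(\theta-\vartheta)}\hat f(q+jk,\lambda-ij\omega).
$$
The transform $f\mapsto\tilde f$ turns the linearized equation with forcing $f$ into $(\lambda-L_q)\tilde V=\tilde f$. By Plancherel's theorem, for real $y$,
$$
\int e^{-2yt}\|f(t)\|^2dt=\text{const}\int_{\mathbb T}\int_{-\omega/2}^{\omega/2}\|\tilde f(q,y+iy')\|^2\,dy'\,dq.\tag{8}
$$
Suppose that $f$ is supported in $0\le t\le1$. Then (8) and the mean value property show that $\tilde f(q,\cdot)$ is entire for almost every $q$, and that
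$$
\int_{\mathbb T}\sup_{|\lambda|\le\omega}\|\tilde f(q,\lambda)\|^2dq\le C\int\|f(t)\|^2dt.\tag{9}
$$

For $b\in L^2(\mathbb T)$ supported in $|q|\le q_0$, the function
$$
V^b_n(t)=\frac1{2\pi}\int b(q)\,e^{iqn+\lambda(q)t}\,p_q(\theta_n(t))\,dq
$$
solves the linearized equation. For any family $f_q\in H^1(\mathbb T)$, expansion in Fourier series and the Cauchy–Schwarz inequality give
$$
\Big\|\int b(q)e^{iqn}f_q(\theta_n(t))\,dq\Big\|_{\ell^2}\le C\|b\|\sup_q\|f_q\|_{H^1}.\tag{10}
$$
Thus $\|V^b(t)\|\le C\|b\|$ for $t\ge0$.

Let $\zeta(t)$ be smooth, equal to $0$ for $t\le0$ and to $1$ for $t\ge1$. Put $\hat\zeta_1(\lambda)=\int e^{-\lambda t}\zeta'(t)\,dt$, so that $\hat\zeta_1(0)=1$. Direct substitution gives
$$
\widetilde{\zeta'V^b}(q,\lambda)=\sum_jb(q+jk)\,\hat\zeta_1\big(\lambda-ij\omega-\lambda(q+jk)\big)\,e^{ij(\theta-\vartheta)}p_{q+jk}.
$$
By (3), each nonzero term with $j\ne0$ is an eigenfunction of $L_q$ with eigenvalue $\lambda(q+jk)+ij\omega\ne\lambda(q)$. It is therefore annihilated by $\pi_q$. Hence $\langle p_q^*,\widetilde{\zeta'V^b}(q,\lambda(q))\rangle=b(q)$ for $|q|\le q_0$.

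Now let $V=S_\vartheta(t)V^0$ and choose $b(q)=\langle p_q^*,\widetilde{\zeta'V}(q,\lambda(q))\rangle$ for $|q|\le q_0$. By (9), $\|b\|\le C\|V^0\|$. The function $w=\zeta(V-V^b)$ solves the linearized equation with forcing $g=\zeta'(V-V^b)$, and $\pi_q\tilde g(q,\lambda(q))=0$. By (H2) and compactness,
$$
(\lambda-L_q)^{-1}-\mathbf 1_{|q|\le q_0}\frac{\pi_q}{\lambda-\lambda(q)}\quad\text{is bounded on }\mathbb T\times\mathbb S.\tag{11}
$$
So the pole of $\tilde w=(\lambda-L_q)^{-1}\tilde g$ cancels, and Cauchy's estimate gives
$$
\|\tilde w(q,\lambda)\|\le C\|\tilde g(q,\lambda)\|+C\sup_{|\lambda'|\le\omega}\|\tilde g(q,\lambda')\|\qquad(\lambda\in\mathbb S).
$$
By (3), (8) and (9), $\hat w$ extends analytically to $\operatorname{Re}\lambda>0$ with $L^2$ norm at most $C\|V^0\|$ on each vertical line. The Paley–Wiener theorem yields $\int\|w\|^2dt\le C\|V^0\|^2$.

We conclude as in Datko's classical argument. For $t\ge1$ the function $w$ solves a linear equation with bounded generator, so the integral bound implies $\|w(t)\|\le C\|V^0\|$. This proves $\|S_\vartheta(t)\|\le C_0$. Applying this bound between any $t'\in[1,t]$ and $t$, and integrating in $t'$, gives $(t-1)\|w(t)\|^2\le C\|V^0\|^2$.

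Finally choose $h'\le\min(h,q_0)$ so small that replacing $p_q$ by $P'$ for $|q|\le h'$ changes $V^b$ by at most $\frac h2\|V^0\|$. This is possible by (10). The part of $V^b$ with $h'\le|q|\le q_0$ decays exponentially by (H2). For $t_*$ large we may therefore take
$$\psi(x)=\operatorname{Re}\frac1{2\pi}\int_{|q|\le h'}b(q)e^{iqx+\lambda(q)t_*}dq.\qquad∎$$

### 4.2. The remainder of the expansion

Call a family of real phases $\phi=\phi^\varepsilon(x,t)$, $0\le t\le T_\varepsilon$, *admissible* if $\kappa=\phi_x$ and $\rho=\phi_t+\omega-\Omega[\kappa]$ are continuous in $t$ with values in $H^\infty$, and for every $l$
$$
\kappa=\varepsilon^\mu a^\varepsilon(\varepsilon x,t),\qquad\|a^\varepsilon(\cdot,t)\|_{H^l}\le C_l,\qquad\|\rho(\cdot,t)\|_{H^l}\le C_l\varepsilon^5.
$$
We fix such a family. A monomial $M$ of weight $r$ is then $\varepsilon^{\mu r}$ times a function of $\varepsilon x$ that is bounded in $H^\infty$. Therefore
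$$
\|M\|_{H^l}\le C\varepsilon^{\mu r-1/2},\qquad\|\partial^lM\|_{L^\infty}\le\int|q|^l|\hat M(q)|\,dq\le C\varepsilon^{\mu r+l}.\tag{12}
$$

A *word* is a composition of the operators $\partial$, $\Lambda$ and multiplications by monomials. The derivative $M_\kappa$ is a sum of words of total weight $r-1$. Define
$$\|f\|_{h,l}^2=\sum_{j\le l}h^{-2j}\|\partial^jf\|^2,\qquad \varepsilon(1+T_0)^{-1/2}\le h\le1.$$
In these norms each unit of weight gains a factor $Ch^\mu$, at the cost of at most two derivatives. So for each $l$ there is $l'$ with
$$
\|M\psi\|_{h,l}+\|M_\kappa\psi_x\|_{h,l}\le Ch^{\mu r}\|\psi\|_{h,l'}.\tag{13}
$$
In the rest of Section 4, the constants $C$ do not depend on $h$ or $\varepsilon$.

Put $\mathcal U[\phi](x)=W[\phi_x](kx+\phi(x),x)$ and $Z=P'(kx+\phi)$. Then $\mathcal U_\phi\psi=\psi\,\partial_\theta W+W_\kappa\psi_x$, evaluated at $\theta=kx+\phi$. Define the remainder $\mathcal R[\phi]$ by
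$$
\mathcal U_\phi(\Omega[\kappa]-\omega)=\mathcal F(\mathcal U)+\mathcal R.\tag{14}
$$

**Lemma 5.** *For some $l$ and all $\psi\in H^\infty$,*
$$
\|\mathcal R\|_{H^1}\le C\varepsilon^5,\qquad\|\mathcal R_\phi\psi\|_{H^1}\le Ch^3\|\psi\|_{h,l},\qquad\|\mathcal U_\phi\psi-\psi Z\|_{H^1}\le Ch^\mu\|\psi\|_{h,l}.
$$

*Proof.* Write $W=\sum_jW_j(x)e^{ij\theta}$ and apply (4) to each function $e^{ij\phi}W_j$. This gives
$$
\mathcal R=\big(\mathcal E(W)+F_N(W)-F(W)\big)\big|_{\theta=kx+\phi}+D\sum_je^{ijkx}\,m_j(-i\partial)\Big(e^{ij\phi}(\partial+ij\kappa)^{N+1}W_j\Big).\tag{15}
$$
Although $e^{ij\phi}W_j$ need not lie in $L^2$, it is bounded and its derivative lies in $H^\infty$. To justify the use of (4), multiply it by a cutoff function of $x/R$ and let $R\to\infty$. The derivative of order $N+1$ converges in $L^2$, and all other terms converge pointwise.

By Lemma 1 and Taylor's formula, the first term of (15) is a finite sum of monomials of weight greater than $N$, multiplied by smooth functions of $\theta$ and $W$. The expression $(\partial+ij\kappa)^{N+1}W_j$ is also a combination of such monomials. Its coefficients decay faster than any power of $j$, which compensates the growth of $m_j$. The first estimate follows from (12) and $\mu(N+1)\ge6$.

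Differentiating one of these terms in the direction $\psi$ either replaces its monomial $M$ by $M_\kappa\psi_x$, or keeps $M$ and produces a factor $\psi$ or $W_\kappa\psi_x$, with at most one more power of $j$. The second estimate follows from (13). So does the third. ∎

### 4.3. Long-wave perturbations

Let $\mathcal A(t)$ be the linearization of $\mathcal F$ at $\mathcal U[\phi(t)]$, acting on $\ell^2$.

**Lemma 6.** *There are $l_0$ and $C$ with the following property for small $\varepsilon$. Given $h\in[\varepsilon,1]$, $t_0\in[0,T_\varepsilon]$ and a real $\psi_0\in H^\infty$, there is $V\in C^1([t_0,T_\varepsilon];\ell^2)$ such that*
$$
\|V(t)\|\le C\|\psi_0\|_{h,l_0},\qquad\|V(t_0)-\psi_0Z(t_0)\|+\int_{t_0}^{T_\varepsilon}\|\dot V-\mathcal AV\|\,dt\le Ch^\mu\|\psi_0\|_{h,l_0}.
$$

*Proof.* By Lemma 1, $\Omega_\kappa\partial=-c\partial+d\partial^2+\mathcal B$. Here $\mathcal B$ is a finite real combination of operators $w\partial$, where $w$ is a nonempty word other than $\partial$. Let $\Pi$ be the Fourier projection onto $|q|\le\delta\le1$.

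*Step 1: a quadratic form estimate.* We claim that, for $\delta$ small and then $\varepsilon$ small, every real $f=\Pi f$ satisfies
$$
\int f\,\mathcal Bf\,dx\le\frac d2\|f_x\|^2+C\varepsilon^{1+\mu}\|f\|^2.\tag{16}
$$
If $w$ contains no monomial, then $w\partial=\partial^{j+1}\Lambda^m$. For even $j$ this operator is skew. For odd $j$ we have $(j,m)\ne(1,0)$, and its contribution is at most $\delta^\mu\|f_x\|^2$.

For the other words, write $O(\varepsilon^{1+\mu})$ for an operator that, for each $l$, has norm of this order from some $H^{l'}$ to $H^l$. The symbol of any $g=\partial^{j+1}\Lambda^m$ is locally Lipschitz, *including at $q=0$*, and its derivative grows polynomially. Hence (12) and Young's inequality give $[g,M]=O(\varepsilon^{1+\mu})$ for every monomial $M$. If $Y$ is $\partial$ or $\Lambda$, then $Yg$ has the same form as $g$, and
$$
YMg-MYg=[Yg,M]-Y[g,M]=O(\varepsilon^{1+\mu}).
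$$
By induction from the right end of the word, $w\partial=Mg+O(\varepsilon^{1+\mu})$. Here $M$ is the product of the monomials in $w$, and $g=\partial^{j+1}\Lambda^m$. For even $j$,
$$\int fMgf=\frac12\int f[M,g]f=O(\varepsilon^{1+\mu})\|f\|^2.$$
For odd $j$,
$$
\Big|\int fMgf\Big|=\Big|\int(Mf_x+M_xf)\,\partial^{j-1}\Lambda^mf_x\Big|\le C\varepsilon^\mu\|f_x\|^2+C\varepsilon^{1+\mu}\|f\|^2 .
$$
This proves (16). We now fix $\delta$.

*Step 2: a scalar evolution.* Let $\psi$ solve
$$
\psi_t=-c\psi_x+d\psi_{xx}+\Pi\mathcal B\Pi\psi,\qquad\psi(t_0)=\psi_0 .
$$
This is a bounded perturbation of a heat equation in every $H^l$. Apply $\partial^l$. By (12), the terms in which $j\ge1$ derivatives fall on the monomials of $\mathcal B$ have norm at most $C\varepsilon^{\mu+j}\|\partial^{l-j+1}\psi\|$. With (16) we obtain
$$
\frac{\mathrm d}{\mathrm dt}\|\partial^l\psi\|^2\le-d\|\partial^{l+1}\psi\|^2+C\varepsilon^{1+\mu}\|\partial^l\psi\|\sum_{j=0}^l\varepsilon^j\|\partial^{l-j}\psi\|.
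$$
Put $h(t)=(h^{-2}+t-t_0)^{-1/2}$, so that $h(t)\ge\varepsilon(1+T_0)^{-1/2}$, and let
$$
E(t)=\sum_{l=0}^{l_0}\frac{d^{\,l}}{l!}\,h(t)^{-2l}\|\partial^l\psi\|^2 .
$$
The derivative of the weight in the term of index $l$ is cancelled by the dissipation in the term of index $l-1$. Thus $\dot E\le C\varepsilon^{1+\mu}E$. For any fixed $l_0$ it follows that
$$
\|\psi(t)\|_{h(t),l_0}\le C\|\psi_0\|_{h,l_0},\qquad t_0\le t\le T_\varepsilon .\tag{17}
$$

*Step 3: return to the lattice.* Let $V$ be the restriction of $\mathcal U_\phi\psi$ to $\mathbb Z$. Differentiating the identity (14) in the direction $\psi$ gives
$$
\dot V-\mathcal AV=\mathcal R_\phi\psi+\mathcal U_{\phi\phi}(\rho,\psi)-\mathcal U_\phi\big((1-\Pi)\mathcal B\psi+\Pi\mathcal B(1-\Pi)\psi\big).
$$
We have $\|(1-\Pi)f\|_{H^l}\le Ch(t)^3\|f\|_{h(t),l+3}$ and $\varepsilon^5\le Ch(t)^3$. If $l_0$ is large, then Lemma 5, (13) and (17) bound the right side in $H^1$ by $Ch(t)^3\|\psi_0\|_{h,l_0}$. Since $\int_{t_0}^\infty h(t)^3dt=2h$, the integral estimate follows. The other two estimates follow from (17) and the last inequality of Lemma 5. ∎

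### 4.4. The uniform bound

**Proposition 7.** *For an admissible family and small $\varepsilon$, the propagator $S(t,t_0)$ of $\dot V=\mathcal A(t)V$ satisfies $\|S(t,t_0)\|\le C$ for $0\le t_0\le t\le T_\varepsilon$.*

*Proof.* Let $\mathsf M$ be the supremum of these norms. It is finite because $\|\mathcal A(t)\|\le C$. Take $h\in(0,1]$, to be fixed below, and let $t_*$ be given by Lemma 4. If $t\le t_1:=t_0+t_*$, then $\|S(t,t_0)\|\le e^{Ct_*}$. Suppose that $t>t_1$.

Take a smooth, compactly supported $\zeta$ such that the functions $\zeta_j(x)=\zeta(x/L-j)$ satisfy $\sum_j\zeta_j^2=1$, with $L\ge1/h$. For real $V^0$ and $t_0\le t'\le t_1$ put
$$
\vartheta_j=\phi(jL,t_0),\qquad V^j(t')=S_{\vartheta_j}(t'-t_0)\zeta_jV^0,\qquad V^\sharp=\sum_j\zeta_jV^j .
$$
Then $V^\sharp(t_0)=V^0$ and $\sum_j\|V^j\|^2\le C_0^2\|V^0\|^2$. On the support of $\zeta_j$, the function $\mathcal U[\phi]$ differs from $P(kx-\omega(t'-t_0)+\vartheta_j)$ by $O(\varepsilon^\mu(L+t_*))$. Also
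$$\sum_j|\zeta_j(n+m)-\zeta_j(n)|^2\le C\min(1,|m|/L)^2.$$
The Cauchy–Schwarz inequality in $j$ therefore gives
$$
\|\dot V^\sharp-\mathcal AV^\sharp\|\le C\Big(\varepsilon^\mu(L+t_*)+\sum_{m\ne0}\frac{\min(1,|m|/L)}{|m|^{1+\alpha}}\Big)\|V^0\|.
$$
The bracket is as small as we wish if we take $L$ large and then $\varepsilon$ small. Apply Duhamel's formula on $[t_0,t_1]$, and decompose each $V^j(t_1)$ by Lemma 4, with phase part $\psi^j$. We get
$$
S(t_1,t_0)V^0=\psi_0Z(t_1)+R,\qquad\psi_0=\sum_j\zeta_j\psi^j,\qquad\|R\|\le2h\|V^0\|.
$$
The $\psi^j$ have frequencies at most $h$, the $\zeta_j$ have bounded overlap, and $L\ge1/h$. Hence $\|\psi_0\|_{h,l_0}\le C\|V^0\|$.

Let $V$ be given by Lemma 6 with data $\psi_0$ at time $t_1$. Then
$$
S(t,t_0)V^0=V(t)+S(t,t_1)\big(\psi_0Z(t_1)+R-V(t_1)\big)-\int_{t_1}^tS(t,t')(\dot V-\mathcal AV)\,dt'.
$$
It follows that $\mathsf M\le e^{Ct_*}+C+Ch^\mu\mathsf M$, with $C$ independent of $h$. Fix $h$ so that $Ch^\mu\le1/2$. ∎

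## 5. Reconstruction of the discrete solutions from the continuous equation

### 5.1. The initial layer

The initial data of Theorem 3 are not of the form $\mathcal U[\phi]$, so we add a transient. Call a function of $t\ge0$ with values in $C^\infty(\mathbb T)$ *rapidly decaying* if each of its Sobolev norms is $O((1+t)^{-m})$ for every $m$.

**Lemma 8.** *There are combinations $Y=\sum_{r=1}^NY^{(r)}$ and $\xi=\sum_{r=1}^N\xi^{(r)}$ of monomials of the indicated weights, with rapidly decaying and with real constant coefficients respectively, such that*
$$
\partial_tY+\mathcal E(W+Y)\qquad\text{and}\qquad W+Y|_{t=0}-\sum_{l=0}^N\frac{\xi^l}{l!}\,\partial_\theta^lP
$$
*contain only monomials of weight greater than $N$. Here $\partial_t$ acts on the coefficients only, and $\Omega$ is unchanged.*

*Proof.* By (3), (11), Lemma 2 and (H3), for $j\ne0$ and $\lambda\in\mathbb S+ij\omega$,
$$
\|(\lambda-L_0)^{-1}\|\le C\operatorname{dist}(jk,2\pi\mathbb Z)^{-2}\le C|j|^{2\tau}.
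$$
So on $\ker\pi_0$ the resolvent of $L_0$ is analytic and polynomially bounded in $\operatorname{Re}\lambda\ge0$. For smooth $f\in\ker\pi_0$ and large $m$, Laplace inversion gives
$$
e^{tL_0}f=\sum_{l<m}\frac{t^le^{-t}}{l!}(L_0+1)^lf+\frac1{2\pi i}\int_{i\mathbb R}\frac{e^{\lambda t}}{(\lambda+1)^m}(\lambda-L_0)^{-1}(L_0+1)^mf\,d\lambda .
$$
Integrate by parts in $\lambda$, and apply the same formula to $L_0^lf$. This shows that $e^{tL_0}f$ is rapidly decaying, with each bound controlled by a Sobolev norm of $f$. Consequently, if $g$ is rapidly decaying, then $y_t=L_0y+g$ has a rapidly decaying solution with any prescribed smooth value of $(1-\pi_0)y(0)$. Its other component is $\pi_0y(t)=-\int_t^\infty\pi_0g$.

At weight $r$ the two requirements of the lemma read
$$
\partial_tY^{(r)}=L_0Y^{(r)}+g^{(r)},\qquad Y^{(r)}(0)=\xi^{(r)}P'+e^{(r)},
$$
where $g^{(r)}$ and $e^{(r)}$ are known from $W$ and from lower weights. By Lemma 1, every term of $g^{(r)}$ contains some $Y^{(r')}$ with $r'<r$, so $g^{(r)}$ is rapidly decaying. Solve the first equation with $(1-\pi_0)Y^{(r)}(0)=(1-\pi_0)e^{(r)}$. The $\pi_0$ component of the second equation then determines $\xi^{(r)}$. ∎

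### 5.2. The phase

**Lemma 9.** *There is an admissible family with $\kappa=\varepsilon^\mu A(X,T)+O(\varepsilon^{\mu+\eta})$ uniformly, and*
$$
\big\|\phi(\cdot,0)+\xi[\kappa(\cdot,0)]-\varepsilon^{\mu-1}\Phi_0(\varepsilon\,\cdot)\big\|_{H^1}\le C\varepsilon^5 .
$$

*Proof.* Put $\phi=-\omega t+\varepsilon^{\mu-1}\Phi(X,T)$. The equation $\rho=0$ and the exact initial condition become
$$
\Phi_T=\mathcal N_0[\Phi_X]+\varepsilon^\eta\mathcal N_\varepsilon[\Phi_X],\qquad\Phi(\cdot,0)+\varepsilon\,\Xi_\varepsilon[\Phi_X(\cdot,0)]=\Phi_0 .\tag{18}
$$
Here $\mathcal N_0[A]=d_0A_X-\beta_0|\partial_X|^\alpha A-\frac\nu2A^2$, while $\mathcal N_\varepsilon$ and $\Xi_\varepsilon$ are finite combinations of monomials with bounded coefficients.

The function $\Phi=\Phi_0+\int_0^T\mathcal N_0[A]$ has $\Phi_X=A$. It satisfies (18) up to defects of order $\varepsilon^\eta$ in $H^\infty$. Suppose inductively that $\Phi_X=A+O(\varepsilon^\eta)$ and that the two defects $e_1,e_2$ (left side minus right side) are $O(\varepsilon^{j\eta})$ in $H^\infty$. Solve
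$$
\Psi_T=d_0\Psi_{XX}-\beta_0|\partial_X|^\alpha\Psi_X-\nu A\Psi_X-e_1,\qquad\Psi(\cdot,0)=-e_2 .
$$
The dispersive term is skew and $d_0\ge0$. The usual energy estimate for a transport equation therefore gives $\Psi=O(\varepsilon^{j\eta})$ in $C([0,T_0];H^l)$ for every $l$. The defects of $\Phi+\Psi$ are $O(\varepsilon^{(j+1)\eta})$. After finitely many steps they are $O(\varepsilon^7)$, which gives the stated bounds in the original variables. ∎

### 5.3. Proof of Theorem 3

Take $\phi$ from Lemma 9 and put $\Theta=kx+\phi$. Part (i) follows from $\phi_t=-\omega-c\kappa+O(\varepsilon^{2\mu})$ and $\eta\le\mu$.

Let $U^a=(W+Y(t))[\kappa](\Theta,x)$. By Lemma 8, formula (15) and its estimate apply to $W+Y$, with $\partial_tY+\mathcal E(W+Y)$ in place of $\mathcal E(W)$. With the bound on $\rho$, this gives $\|\partial_tU^a-\mathcal F(U^a)\|_{H^1}\le C\varepsilon^5$. Lemmas 8 and 9 also give
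$$
\big\|U^a(0)-P\big(kx+\varepsilon^{\mu-1}\Phi_0(\varepsilon x)\big)\big\|_{H^1}\le C\varepsilon^5,\qquad\|U^a-\mathcal U[\phi]\|_{L^\infty}\le C\varepsilon^\mu(1+t)^{-2}.
$$
The error $E_n=U_n-U^a(n,\cdot)$ thus has $\|E(0)\|\le2\varepsilon^3$. As long as $\|E\|\le1$,
$$
\|\dot E-\mathcal AE\|\le C\varepsilon^5+C\varepsilon^\mu(1+t)^{-2}\|E\|+C\|E\|^2 .
$$
Let $e(t)=\sup_{[0,t]}\|E\|$. Proposition 7 and $T_\varepsilon\le T_0\varepsilon^{-2}$ give
$$e\le C\varepsilon^3+C\varepsilon^\mu e+C\varepsilon^{-2}e^2.$$
By continuity $e\le C\varepsilon^3$, and the solution exists on $[0,T_\varepsilon]$. Finally
$$U^a=P(\Theta)+\kappa P_1(\Theta)+O\big(\varepsilon^{2\mu}+\varepsilon^\mu(1+t)^{-2}\big),$$
which proves (ii). ∎

## 6. Localized impulses in the Hindmarsh–Rose network

### 6.1. Stable wave trains

Let $u_*$ be the voltage at an equilibrium of an uncoupled neuron, so that $I=u_*^3+2u_*^2+s(u_*+1.6)-1$. Eliminating $v$ and $w$ from (1), the deviation $y=u-u_*$ driven by a current $J$ obeys
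$$
\chi(\partial_t)y+\gamma(\partial_t)y^2+y^3=J,\tag{19}
$$
where
$$
\chi(\lambda)=\lambda-6u_*+3u_*^2+\frac{10u_*}{\lambda+1}+\frac{0.008\,s}{\lambda+0.008},\qquad\gamma(\lambda)=3u_*-3+\frac5{\lambda+1}.
$$
The zeros of $\chi$ are the eigenvalues at the equilibrium. The Routh–Hurwitz determinant changes sign for $u_*\in(1.8168,1.8170)$ when $s=4$, and for $u_*\in(0.1815,0.1816)$ when $s=1$. This gives Hopf points $I=I_H$, at which $\chi(\lambda_H)=0$ with $\lambda_H=-i\omega_H$. There we put
$$
\chi'=\chi'(\lambda_H),\qquad\gamma_1=\gamma(\lambda_H),\qquad B=3-2\gamma_1\Big(\frac{2\gamma(0)}{\chi(0)}+\frac{\gamma(2\lambda_H)}{\chi(2\lambda_H)}\Big),\qquad Q_r=\operatorname{Re}\frac B{\chi'} .
$$
Substitution gives the rounded values below. The proof uses only signs.

| | $s=4$ | $s=1$ |
|---|---|---|
| $u_*,\ \omega_H,\ I_H$ | $1.81687,\ 4.1476,\ 25.27$ | $0.18156,\ 0.9128,\ 0.853$ |
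| third eigenvalue | $-0.010$ | $-0.018$ |
| $\chi(0),\ \gamma(0)$ | $21.17,\ 7.45$ | $1.83,\ 2.54$ |
| $\chi'$ | $1.89-0.45i$ | $0.92-0.99i$ |
| $\gamma_1$ | $2.73+1.14i$ | $0.27+2.49i$ |
| $B$ | $0.85-3.42i$ | $-6.86-7.80i$ |
| $Q_r$ | $0.84$ | $0.76$ |
| $\operatorname{Re}(\gamma_1/\chi')$ | $1.23$ | $-1.21$ |
| $\operatorname{Im}(\bar B\gamma_1)$ | $10.3$ | $-15.0$ |

We have $\partial_{u_*}\chi=2\gamma$ and $\mathrm dI/\mathrm du_*=\chi(0)$. So the eigenvalues cross the imaginary axis transversally, and $Q_r>0$ means that the bifurcation is supercritical. By the Hopf theorem [12], an exponentially stable periodic orbit bifurcates towards $I<I_H$ when $s=4$, and towards $I>I_H$ when $s=1$.

**Theorem 10.** *Let $0<\alpha<2$, and consider (1) in either of two cases:*

*(a) $s=4$, $K>0$ and $I<I_H$;*

*(b) $s=1$, $K<0$ and $I>I_H$.*

*Take a Diophantine $k$ sufficiently close to $\pi$, then $I$ sufficiently close to $I_H$, and then $|K|$ sufficiently small. Then (1) has a wave train with wave number $k$ that satisfies (H1)–(H3), and $c$, $\nu$ and $\beta$ are all nonzero.*

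Case (a) has the cell constants and the coupling sign of [1], at a different applied current. Case (b) has the sign of a gap junction. That such coupling can drive neurons out of phase was observed in [13].

*Proof. Step 1: weak coupling.* Let $P^0$ be the profile of the stable orbit of one neuron. At $K=0$ the spectrum of $L_q$ consists of its Floquet exponents, so the only spectral point in $\mathbb S$ is the simple eigenvalue $0$. The implicit function theorem gives a wave train $(P,\omega)$ depending smoothly on small $K$. For every $q$, the only possible spectral point of $L_q$ in $\mathbb S$ is a simple eigenvalue $\lambda(q)=O(K)$, with $\lambda(0)=0$.

Let $p$ and $z$ be the first components of $P$ and $P^*$ at $K=0$. Put
$$\Gamma_j=ij\,\overline{\hat z_j}\,\hat p_j,\qquad\Delta_j(q)=\sigma(jk+q)+\sigma(jk-q)-2\sigma(jk).$$
Since $P_1=O(K)$, first-order perturbation theory and (6) give, up to errors $O(K^2)$,
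$$
\begin{aligned}
\operatorname{Re}\lambda(q)&=K\sum_{j\ge1}\Delta_j(q)\operatorname{Re}\Gamma_j,& d&=-K\sum_{j\ge1}\sigma''(jk)\operatorname{Re}\Gamma_j,\\
c&=-2K\sum_{j\ge1}\sigma'(jk)\operatorname{Im}\Gamma_j,&\nu&=-2K\sum_{j\ge1}j\sigma''(jk)\operatorname{Im}\Gamma_j .
\end{aligned}\tag{20}
$$

To describe $\beta$, consider the forced neuron $\omega P'+F(P)+J(\theta)\mathbf e=0$. The linear response of its frequency to $J$ is $\delta\omega=-\langle z,J\rangle$. Let $\mathfrak m(J)$ be the linear response of its mean voltage. To leading order in $K$, the equation for $P_1$ is this linear response problem with $J=KT_1p'$. Hence
$$
\beta=-c_\alpha K^2\langle z\rangle\,\mathfrak m(T_1p')+O(K^3).\tag{21}
$$

*Step 2: responses near the Hopf point.* In (19) put $\partial_t=-\omega\partial_\theta$ and fix the phase by $\hat y_1=a>0$. Since $\chi(j\lambda_H)\ne0$ for $j\ne\pm1$, the other Fourier modes are determined by the implicit function theorem. For $J=0$ they are $O(a^2)$ in every Sobolev norm, and
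$$
\hat y_0=-\frac{2\gamma(0)}{\chi(0)}a^2+O(a^4),\qquad\hat y_2=-\frac{\gamma(-2i\omega)}{\chi(-2i\omega)}a^2+O(a^4).
$$
To first order in $J\in L^2$, the remaining equation is
$$
a\big(\chi(-i\omega)+B(\omega,I)a^2+O(a^4)\big)=\hat J_1+O(a\|J\|),\tag{22}
$$
with $B(\omega_H,I_H)=B$. On the unforced branch, $\omega-\omega_H$ and $I-I_H$ are $O(a^2)$. Linearizing there gives $B\,\delta(a^2)-i\chi'\delta\omega=\hat J_1/a+O(\|J\|)$. Therefore
$$
\delta(a^2)=\frac{\operatorname{Re}(\hat J_1/\chi')}{aQ_r}+O(\|J\|),\qquad\langle z,J\rangle=\frac{\operatorname{Im}(\bar B\hat J_1)}{a|\chi'|^2Q_r}+O(\|J\|).
$$
The second formula determines $\hat z_{\pm1}$ up to $O(1)$, and shows that the rest of $z$ is bounded in $L^2$. Consequently, for every $l$,
$$
\Gamma_1=\frac{\bar B}{2|\chi'|^2Q_r}+O(a),\qquad\sum_{j\ge2}j^l|\Gamma_j|=O(a^2).\tag{23}
$$
For $J=T_1p'$ we have $\hat J_1=\sigma'(k)a$ and $\|J\|=O(a)$. The formulas for $\delta(a^2)$ and $\hat y_0$ then determine $\mathfrak m(J)$. A constant $J$ is a change of $I$, so $\langle z\rangle=-\mathrm d\omega/\mathrm dI$, which we read off from (22) with $J=0$. As $a\to0$ we find
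$$
\mathfrak m(T_1p')\to-\frac{2\gamma(0)\,\sigma'(k)\operatorname{Re}(1/\chi')}{\chi(0)\,Q_r},\qquad\langle z\rangle\to-\frac{2\operatorname{Im}(\bar B\gamma_1)}{\chi(0)|\chi'|^2Q_r}.\tag{24}
$$

*Step 3: the coefficients.* For $0<q<2\pi$,
$$
\sigma'(q)=\frac1{\Gamma(\alpha)}\int_0^\infty\frac{t^{\alpha-1}\sin q}{\cosh t-\cos q}\,dt .
$$
So $\pi$ is the only critical point of $\sigma$ in $(0,2\pi)$, and it is a nondegenerate maximum. For a Diophantine $k$ near $\pi$ it follows that $\sigma'(k)\ne0$, $\sigma''(k)<0$, and $\Delta_1(q)\le-c_1q^2$ on $|q|\le\pi$ for some $c_1>0$. As in (4), $|\Delta_j(q)|\le Cj^{2\tau}q^2$.

By (23), the term $j=1$ dominates each sum in (20) when $a$ is small. In both cases $K\operatorname{Re}B>0$ and $\operatorname{Im}B\ne0$, and the limits (24) are nonzero. Fix such an $a$. For small $|K|$ we obtain $c\nu\beta\ne0$ and, for some $c_2>0$,
$$
d\ge c_2|K|,\qquad\operatorname{Re}\lambda(q)\le-c_2|K|q^2+CK^2\quad(|q|\le\pi).\tag{25}
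$$

*Step 4: small $q$.* In the recursion of Lemma 1, each term of $f^{(r)}$ contains $D$ or a correction of lower weight. So all coefficients of $W-P$, $\Omega$ and $\mathcal E(W)$ are $O(K)$. The proof of Lemma 2 then gives
$$\operatorname{Re}\lambda(q)=-dq^2+O(|K||q|^{2+\mu})$$
uniformly for small $K$. Hence $\operatorname{Re}\lambda(q)<0$ for $0<|q|\le q_1$, with $q_1$ independent of $K$. For $q_1\le|q|\le\pi$ the same inequality follows from (25) when $|K|$ is small. This proves (H2). ∎

### 6.2. Impulses in the interspike intervals

Suppose that the first component of $P$ crosses some level transversally at $\theta=\theta_0$. Call *spikes* of neuron $n$ its crossings of this level at which $\Theta(n,t)$ is near $\theta_0$ modulo $2\pi$.

For $1/3<\alpha<1$ the equation
$$|\partial_X|^\alpha G+G=G^2$$
has a positive even solution $G\in H^{1+\alpha}$, bounded above and below by positive multiples of $(1+|X|)^{-1-\alpha}$ [14, 15]. The equation then implies $G\in H^\infty$.

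**Corollary 11.** *In the setting of Theorem 3, for $\varepsilon^{-\eta}\le t\le T_\varepsilon$, the interval between consecutive spikes of neuron $n$ near time $t$ is*
$$
\frac{2\pi}\omega-\frac{2\pi c}{\omega^2}\,\varepsilon^\mu A\big(\varepsilon(n-ct),\varepsilon^{1+\mu}t\big)+O(\varepsilon^{\mu+\eta}).\tag{26}
$$
*In particular, let $1/3<\alpha<1$ and take a network from Theorem 10. For every $T_0$ and all small $\varepsilon$, it has solutions whose interspike intervals, for $\varepsilon^{-\eta}\le t\le T_0\varepsilon^{-1-\alpha}$, are*
$$
\frac{2\pi}\omega+\frac{4\pi c\beta}{\omega^2\nu}\,\varepsilon^\alpha\,G\Big(\varepsilon\big(n-(c-\beta\varepsilon^\alpha)t\big)\Big)+O(\varepsilon^{\alpha+\eta}).
$$

*Proof.* The proof of Theorem 3 gives $\dot U_n=-\omega P'(\Theta)+O(\varepsilon^\mu)$, so there is exactly one spike in each cycle. By Theorem 3(ii), at a spike
$$\Theta\equiv\theta_0+C_1\varepsilon^\mu A+O(\varepsilon^{\mu+\eta})\pmod{2\pi},$$
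with a constant $C_1$. Over one cycle $A$ changes by $O(\varepsilon)$. So $\Theta$ decreases by $2\pi+O(\varepsilon^{\mu+\eta})$ between consecutive spikes, and Theorem 3(i) gives (26). For the second statement, $A=-(2\beta/\nu)G(X+\beta T)$ solves (7) for all $T$. ∎

For $\alpha\ge1$, solutions of (7) satisfy $\frac{\mathrm d}{\mathrm dT}\|A\|^2=-2d\|A_X\|^2$. So (7) has no nonzero travelling solution in $H^\infty$ in that range. For $\alpha<1$ the norm $\|A\|$ is conserved, and (7) is invariant under $(X,T)\mapsto(-X,-T)$.

The irrationality of $k/2\pi$ is part of the mechanism. If $k/2\pi$ is rational, further harmonics sit on the cusp. For $\alpha<1$, first-order perturbation of a simple zero eigenvalue then gives
$$
\lambda(q)=-c_\alpha|q|^\alpha\sum_{j:\,jk\in2\pi\mathbb Z}ij\,\overline{\hat P_j^*}\cdot D\hat P_j+o(|q|^\alpha).
$$
When this sum is nonzero, the leading term is real and of order $|q|^\alpha$, as in the fractional phase equations of [3, 4] at $k=0$.

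## 7. Conclusion

For diffusively stable wave trains with Diophantine wave number, the exponent $\alpha=1$ separates two kinds of signal transport. Above it, slow timing patterns are smoothed out as they are under local coupling. Below it, the mean voltage and the long-range current produce a dispersion that dominates phase diffusion, and the patterns follow the conservative fractional KdV equation. Weakly coupled HR networks near two Hopf points realize this regime, and for $1/3<\alpha<1$ they carry solitary timing impulses with an algebraically decaying leading profile.

The approximation is proved on finite intervals of slow time, on which (7) has a smooth solution. We expect the neglected diffusion to act on the longer time scale $\varepsilon^{-2}$, which our estimates do not reach when $\alpha<1$. We have not verified (H2) and (H3) in the bursting range of currents considered in [1]. Theorem 3 applies to any wave train in that range that satisfies (H1)–(H3).
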